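# Brownian tree limit of localized eigenvectors on approach to the Anderson transition in the ensemble of ultrametric random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sites drawn independently from the intensity of an eigenvector of an ultrametric random matrix span a random tree. We find its law for the complex Gaussian ensemble of Fyodorov, Ossipov and Rodriguez, when the transition at $p=2$ is approached from the localized side in a large enough system. At every fixed energy and every fixed ratio of hopping to disorder, all labelled binary trees become equally likely. The eigenvector, viewed as a measured metric tree, converges in the Gromov–Prokhorov sense to the Brownian continuum random tree. The logarithm of the localization length grows like $(p-2)^{-1}|\ln(p-2)|$ and has Gumbel fluctuations. The uniform law on trees also holds at the critical point in the limit of weak hopping.

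PACS numbers: 72.15.Rn, 71.30.+h, 02.50.-r

---

Any finite set of points in an ultrametric space spans a rooted tree, which records how the points fall into common balls as the radius grows. A probability measure on such a space can therefore be probed by drawing $n$ points from it and asking for the law of their tree. Gibbs measures of mean-field spin glasses are described in this way [1], and the answer there is given by the Bolthausen–Sznitman coalescent [2]. The intensity $|\psi|^2$ of an eigenvector of the ultrametric ensemble of Fyodorov, Ossipov and Rodriguez [3] is also such a measure. It is usually studied through its moments, which give the probability that the draws coincide. The tree spanned by draws that do not coincide seems not to have been considered.

The purpose of this paper is to find that tree close to the Anderson transition. It turns out to be the uniform binary tree, whose scaling limit is the Brownian continuum random tree of Aldous [4]. When the transition is approached from the localized side, this holds without any assumption of weak hopping.

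The transition was located in [3] by a virial expansion, and the critical exponents were studied further by perturbation theory in [5]. For a variant of the ensemble, von Soosten and Warzel [6] proved localization and Poisson statistics at each fixed parameter in the localized phase. The idea that eigenvectors are built up by resonances between pairs of levels is due to Levitov [7]. Mirlin and Evers [8] turned it into an evolution equation for participation ratios. Fyodorov, Kupiainen and Webb [9] analysed that recursion rigorously, taking it as their starting point, and compared it with multiplicative cascades. We derive an equation of this kind from the matrix itself, for general observables and with an error bound. To identify its solution we use results of Aldous [10] and Bertoin [11] on random trees.

Let us define the ensemble. Its $2^K$ sites are the leaves of a binary tree of $K$ generations. A *block* of size $2^k$ is the set of leaves below a vertex of height $k$. The Hermitian matrix $H_K$ has independent centred Gaussian entries on and above the diagonal. The diagonal entries are real with variance $W^2$, and we choose units in which $W=1$. The off-diagonal entries are complex, with

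$$
\mathbb E|H_{xy}|^2=J_k^2/4^k \tag{1}
$$

when $x$ and $y$ lie in different halves of a block of size $2^{k+1}$. The ensemble of [3] has $J_k=J(2/p)^k$, and its transition is at $p=2$. We shall also allow other sequences $J_k>0$.

For a bounded function $F$ of the normalized eigenvector, put

$$
Q_k^E(F)=2^{-k}\,\mathbb E\sum_{\lambda\in\operatorname{spec}H_k}\delta(E-\lambda)F(\psi_\lambda),\qquad \rho_k(E)=Q^E_k(1). \tag{2}
$$

We show below that $Q_k^E$ is continuous in $E$. We also show that the density of states $\rho=\rho_K(E)$ lies between positive constants depending only on $E$ and an upper bound for the $J_k$.

Draw $\psi$ from the law $Q_K^E/\rho$, and then draw sites $x_1,x_2,\dots$ independently from $|\psi|^2$. The symbol $\mathbb P$ refers to both steps. We use three objects.

- The *tree spanned* by $x_1,\dots,x_n$ is the union of their paths to the root, with vertices that have one child suppressed and the left–right order forgotten. There are $c_n=(2n-3)!!$ rooted binary trees with leaves labelled $1,\dots,n$, where $c_1=1$.
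- The *localization length* $\xi$ is the size of the smallest block containing $x_1$ and $x_2$.
- The metric tree $\mathcal T_\psi$ is the full binary tree in which the edge above a block $b$ of size $2^k$ has length $\pi\rho J_k\|\psi_b\|$. Here $\psi_b$ is the restriction of $\psi$ to $b$. The leaves carry the measure $|\psi|^2$.

**Theorem 1.** *Let $J_k=J(2/p)^k$, and fix any $J>0$, $E\in\mathbb R$ and $n\ge2$. Let $\varepsilon=\ln(p/2)$ decrease to $0$, with any $K\ge2\varepsilon^{-1}\ln(1/\varepsilon)$.*

*(i) Each rooted binary tree with leaves $1,\dots,n$ is spanned by $x_1,\dots,x_n$ with probability $1/c_n+O(\varepsilon^{1/13})$.*

*(ii) Uniformly in integers $k\geq0$,*

$$
\mathbb P(\xi\le2^k)=\exp\Big(-\frac{\pi^{3/2}\rho J}{2\varepsilon}\,e^{-\varepsilon k}\Big)+O(\varepsilon^{1/13}). \tag{3}
$$

*(iii) Let $\mathbf e$ be a standard Brownian excursion, and set*

$$
d_{\mathbf e}(u,v)=2\sqrt2\,\big(\mathbf e(u)+\mathbf e(v)-2\min\nolimits_{[u\wedge v,\,u\vee v]}\mathbf e\big).
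$$

*The distances in $\mathcal T_\psi$ among the root and $x_1,\dots,x_n$ converge jointly in law to the $d_{\mathbf e}$-distances among $0$ and $n$ independent uniform points of $[0,1]$.*

Since $n$ is arbitrary, (iii) is convergence to the Brownian continuum random tree in the Gromov–Prokhorov sense [12]. The estimates are uniform in $K$, so the thermodynamic limit may be taken first. Equation (3) can be written as

$$
\log_2\xi=\frac1\varepsilon\Big(\ln\frac{\pi^{3/2}\rho J}{2\varepsilon}+X_\varepsilon\Big),\qquad \mathbb P(X_\varepsilon\le x)\to e^{-e^{-x}}. \tag{4}
$$

The couplings start to differ from the critical ones after about $1/\varepsilon$ generations; see [13] for such crossover scales in power-law banded matrices. By (4), the eigenvector extends over more generations than this, by a factor $\ln(1/\varepsilon)$. Its main branchings thus occur where $J_k$ has fallen to order $\varepsilon$. This is why $J$ need not be small.

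Theorem 1 will follow from a comparison valid for any bounded sequence of couplings. Let $\pi_k$ be the partition of $\{1,\dots,n\}$ that groups the draws lying in the same block of size $2^k$. Let $\Pi(s)$, $s\ge0$, be the partition process that starts from a single class and in which classes split independently. A class of size $m\geq2$ splits into a given unordered pair of subsets, of sizes $a$ and $b$, at rate

$$
\kappa_m\frac{c_ac_b}{c_m},\qquad \kappa_m=\frac{\Gamma(m-1/2)}{\Gamma(m-1)}. \tag{5}
$$

Cutting a binary tree at its root shows that the products $c_ac_b$ add up to $c_m$, so the total rate is $\kappa_m$. For $0\le k_0\le K$ define

$$
g_k=\pi\rho J_k,\qquad s_k=\sum_{l=k}^{K-1}g_l,\qquad \mathcal E=\sum_{k=k_0}^{K-1}J_k^{13/12}+2^{-k_0/5}. \tag{6}
$$

**Theorem 2.** *Suppose that $J_k\le J_*$ for all $k$. The total variation distance between the laws of $(\pi_k)_{k_0\le k\le K}$ and $(\Pi(s_k))_{k_0\le k\le K}$ is at most $C\mathcal E$, where $C$ depends only on $n$, $E$ and $J_*$.*

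**Corollary 3.** *Fix $E$ and $n$.*

*(a) At $p=2$, the spanned tree becomes uniform as $J\to0$ and $KJ\to\infty$.*

*(b) Fix a sequence $J_k\to0$. If $\sum J_k<\infty$, the mean of $\sum_x|\psi(x)|^4$ is bounded away from zero uniformly in $K$. If $\sum J_k=\infty$, this mean tends to zero and the spanned tree becomes uniform as $K\to\infty$.*

We begin the proofs with some consequences of the diagonal disorder. Consider a Hermitian matrix on $N$ sites whose diagonal entries are independent standard Gaussians, independent also of the other entries. Let $\mu_x$ be its spectral measure at the site $x$, and let $n(U)$ be the number of eigenvalues in an interval $U$. Spectral averaging and the generalized Wegner–Minami estimates [14, 15] give

$$
\mathbb E_x\,\mu_x(U)\le|U|,\qquad \mathbb E\big[n(U)(n(U)-1)\cdots(n(U)-m+1)\big]\le(N|U|)^m. \tag{7}
$$

Here $\mathbb E_x$ averages over the diagonal entry at $x$ only. In particular $\rho_k\le1$.

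For $N=2^k$, the variable $N^{-1}\operatorname{Tr}H_k$ is Gaussian with variance $1/N$ and is independent of the traceless part of $H_k$. Integrating over it replaces the delta function in (2) by the corresponding Gaussian density $\gamma$. Since

$$
|\gamma'(x)|\le C\sqrt N\,[\gamma(x+N^{-1/2})+\gamma(x-N^{-1/2})]
$$

and $\rho_k\le1$, we obtain, in total variation norm,

$$
\|Q_k^E-Q_k^{E'}\|\le C\sqrt N\,|E-E'|. \tag{8}
$$

We next need a bound on self-energies. Adding the contributions of distant levels in absolute value would lose a factor $\ln N$. The following lemma avoids this loss by combining Lloyd's Cauchy averaging [16] with the classical harmonic-function proof of weak-$L^1$ bounds. For $\delta>0$ and $\operatorname{Im}w\ge0$, let

$$
h_\delta(w)=\operatorname{Re}\frac{w}{w+i\delta}.
$$

This function is harmonic and satisfies $0\le h_\delta(w)\le\min(1,|w|/\delta)$. It is at least $1/2$ when $|w|\ge\delta$.

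**Lemma 4.** *Let $\sigma\neq0$ be a nonnegative diagonal matrix. Let $D$ be diagonal, with independent standard Gaussian entries on the support of $\sigma$ and zeros elsewhere. Let $v$ be an independent centred complex Gaussian vector with covariance $\sigma$. For a fixed Hermitian $A$ and $\operatorname{Im}z>0$, put $G=(A+D-z)^{-1}$. If $X$ is either $v^*Gv$ or $\operatorname{Tr}\sigma G$, then*

$$
\mathbb E\,h_\delta(X)\le\frac C\delta\sum_{y:\,\sigma_y>0}\sigma_y\ln\Big(2+\frac{\|\sigma\|_2}{\sigma_y}\Big), \tag{9}
$$

*where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. If $\sigma$ is a multiple of a projection, then $\mathbb E\,h_\delta(X)\le C\delta^{-1}\operatorname{Tr}\sigma$. The constants are absolute.*

*Proof.* Put $u=\sigma/\|\sigma\|_2$. The component of $D$ along $u$ is a standard Gaussian, independent of the rest of $D$. Its density is at most a constant times its convolution with the standard Cauchy density. At the cost of a constant factor we may therefore replace $D$ by $D-\zeta u$, where $\zeta$ is an independent Cauchy variable.

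For $\operatorname{Im}\zeta\ge0$ the resulting $X$ is analytic in $\zeta$ and has nonnegative imaginary part. Hence $h_\delta(X)$ is bounded and harmonic, and its Cauchy average equals its value at $\zeta=i$. It is thus enough to bound $\mathbb E|X|$ with $G$ replaced by $\hat G=(A+D-iu-z)^{-1}$.

The matrix $Y=\sigma^{1/2}\hat G\sigma^{1/2}$ satisfies $Y^*Y\le\|\sigma\|_2\operatorname{Im}Y$. Consequently

$$
\|Y\|\le\|\sigma\|_2,\qquad \|Y\|_2^2\le\|\sigma\|_2\,|\operatorname{Tr}Y|.
$$

The average of $|v^*\hat Gv|^2$ over $v$ is $|\operatorname{Tr}Y|^2+\|Y\|_2^2$. In both cases, therefore, $\mathbb E|X|\le\mathbb E|\operatorname{Tr}Y|+\|\sigma\|_2$. Note also that $\|\sigma\|_2\le\operatorname{Tr}\sigma$.

By the Schur complement formula, $\hat G_{yy}=(D_y-\zeta_y)^{-1}$, where $\zeta_y$ is independent of $D_y$ and $\operatorname{Im}\zeta_y\ge u_y$. This gives $\mathbb E|\hat G_{yy}|\le C\ln(2+1/u_y)$, which proves (9).

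The Stieltjes transform of the Gaussian density is bounded, so the same formula gives $|\mathbb E\operatorname{Tr}Y|\le C\operatorname{Tr}\sigma$. Changing one $D_y$ changes $Y$ by a matrix of rank at most one and norm at most $2\|\sigma\|_2$. If $\sigma$ is a multiple of a projection of rank $N$, the Efron–Stein inequality then bounds the variance of $\operatorname{Tr}Y$ by $2N\|\sigma\|_2^2=2(\operatorname{Tr}\sigma)^2$. This proves the second bound. ∎

The lemma gives the promised lower bound on $\rho$. Write

$$
(H_K-z)^{-1}_{11}=(H_{11}-z-\Sigma)^{-1}.
$$

The self-energy $\Sigma$ has the form $v^*Gv$, with $\sigma_y=J_l^2/4^l$ on $2^l$ sites for each $l<K$. The sum in (9) is at most $CJ_*^2$, so $\mathbb P(|\Sigma|\ge\delta)\le CJ_*^2/\delta$. All sites are equivalent, and averaging over $H_{11}$ gives

$$
\rho=\lim_{\eta\downarrow0}\mathbb E\,\Phi\big(E+i\eta+\Sigma(E+i\eta)\big).
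$$

Here $\Phi$ is the bounded harmonic extension of the standard Gaussian density, which is continuous and positive on the closed upper half-plane. It follows that $\rho\ge c(E,J_*)>0$. It also follows that $\rho\to e^{-E^2/2}/\sqrt{2\pi}$ as $J_*\to0$.

We now describe the effect of one generation. With $N=2^k$,

$$
H_{k+1}=\begin{pmatrix}H&V\\V^*&H'\end{pmatrix},
$$

where $H$ and $H'$ are independent copies of $H_k$. Call a real $C^2$ function $F$ on the unit ball of $\mathbb C^{2N}$ *admissible* if it depends only on the moduli of the coordinates, vanishes at $0$, and has Hessian of norm at most $1$. For unit vectors $\phi,\phi'\in\mathbb C^N$ and $0\le t\le1$, put

$$
R(t;\phi,\phi')=F(\sqrt t\,\phi\oplus\sqrt{1-t}\,\phi')-tF(\phi\oplus0)-(1-t)F(0\oplus\phi').
$$

Finally, let $\nu(dt)=[t(1-t)]^{-3/2}dt$.

**Proposition 5.** *For admissible $F$,*

$$
\begin{aligned}
Q_{k+1}^E(F)={}&\tfrac12Q_k^E\big(F(\cdot\oplus0)\big)+\tfrac12Q_k^E\big(F(0\oplus\cdot)\big)\\
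&+\frac{\sqrt\pi}4J_k\iint Q_k^E(d\phi)\,Q_k^E(d\phi')\int_0^1R(t;\phi,\phi')\,\nu(dt)\\
&+O\big(J_k^{13/12}+2^{-k/5}\big).
\end{aligned} \tag{10}
$$

*The implied constant is absolute. In particular it does not depend on $J_0,\dots,J_{k-1}$.*

*Proof.* The function $F(\alpha\phi\oplus\beta\phi')$ is even in each of the real variables $\alpha,\beta$ and has bounded second derivatives. It is therefore Lipschitz in $(\alpha^2,\beta^2)$. Hence $R$ is Lipschitz in $t$, and $|R|\le Ct(1-t)$. In particular (10) is trivial unless $J_k$ is small. We assume that it is, and write $J$ for $J_k$ in this proof.

Multiply all matrices and energies by $N$. We call the eigenvalues $e_a$ of $H\oplus H'$ *levels*, and denote its eigenvectors by $\phi_a$. Indices $i$ belong to $H$ and indices $j$ to $H'$. The letter $\lambda$ is reserved for eigenvalues of $H_{k+1}$.

Given $H$ and $H'$, the couplings $V_{ij}$ in this eigenbasis are independent complex Gaussians of variance $J^2$. The weights $w_{\lambda a}=|\phi_a^*\psi_\lambda|^2$ form a doubly stochastic matrix.

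Let $I$ be the interval of length $N^{1/4}$ centred at $NE$. We shall compute $\mathbb E\sum_{\lambda\in I}F(\psi_\lambda)$. An error is called *negligible* if its expectation is $O(|I|J^{13/12}+\ln 2N)$.

*Step 1: the spreading of one level.* Condition on $H$. The $ii$ entry of the resolvent of $H_{k+1}$ is $(e_i-z-\Sigma_i(z))^{-1}$. Here $\Sigma_i=v^*Gv$, where $v=V^*\phi_i$ and $G$ is the resolvent of the compression to $\phi_i^\perp$. The vector $v$ is independent of $G$, and Lemma 4 applies with the diagonal entries of $H'$. Since

$$
\sum_\lambda w_{\lambda i}\frac{(\lambda-e_i)^2}{(\lambda-e_i)^2+\delta^2}=h_\delta\big(\Sigma_i(e_i+i\delta)\big),
$$

we obtain, for every $\delta>0$ that may depend on $H$,

$$
\mathbb E\Big[\sum_{\lambda:\,|\lambda-e_i|\ge\delta}w_{\lambda i}\ \Big|\ H\Big]\le\frac{CJ^2}\delta. \tag{11}
$$

The same holds with the two halves exchanged.

It follows that the weight crossing the ends of $I$,

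$$
\mathcal L=\sum_{\lambda,a}w_{\lambda a}\,|1_I(\lambda)-1_I(e_a)|,
$$

is negligible. Indeed, a level at distance $\delta$ from $\partial I$ contributes at most $\min(1,C/\delta)$ on average. The levels have bounded mean density by (7), and there are $2N$ of them. Thus $\mathbb E\mathcal L\le C\ln2N$.

*Step 2: reduction to one level in each half.* Let $i(\lambda)$ and $j(\lambda)$ label the levels of $H$ and of $H'$ nearest to $\lambda$. Put

$$
r_\lambda=1-w_{\lambda i(\lambda)}-w_{\lambda j(\lambda)}.
$$

Let $\delta_a$ be the distance from $e_a$ to the nearest other level of the same half. If $a\notin\{i(\lambda),j(\lambda)\}$, then $|\lambda-e_a|\ge\delta_a/2$. By (7), the mean number of levels in $I$ with $\delta_a<\delta$ is at most $C|I|\min(1,\delta)$. Hence (11) gives

$$
\mathbb E\sum_{\lambda\in I}r_\lambda\le\mathbb E\mathcal L+\mathbb E\sum_{e_a\in I}\min\Big(1,\frac{CJ^2}{\delta_a}\Big)\le C\ln2N+C|I|J^2\ln\frac1J.
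$$

This is negligible.

Conjugation by a unitary that is diagonal in the basis $\phi_a$ preserves the conditional law of $V$, the eigenvalues $\lambda$ and the weights. It multiplies the coefficients of $\psi_\lambda$ by arbitrary phases. Expand $F(\psi_\lambda)$ about the projection of $\psi_\lambda$ on the span of $\phi_{i(\lambda)}$ and $\phi_{j(\lambda)}$. The linear term vanishes on averaging over the remaining phases, and the remainder is $O(r_\lambda)$.

Set $t_\lambda=w_{\lambda i(\lambda)}$ if $w_{\lambda i(\lambda)}\le w_{\lambda j(\lambda)}$, and $t_\lambda=1-w_{\lambda j(\lambda)}$ otherwise. Write $R_{ij}(t)=R(t;\phi_i,\phi_j)$ and $R_\lambda=R_{i(\lambda)j(\lambda)}(t_\lambda)$. By the Lipschitz property, the phase average of $F(\psi_\lambda)$ equals

$$
\sum_aw_{\lambda a}F(\phi_a)+R_\lambda+O(r_\lambda),\qquad\text{where}\quad |R_\lambda|\le C\min\big(w_{\lambda i(\lambda)},w_{\lambda j(\lambda)}\big). \tag{12}
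$$

Summed over $\lambda\in I$, the first term gives $\sum_{e_a\in I}F(\phi_a)+O(\mathcal L)$.

*Step 3: reduction to isolated resonances.* Put $\Delta_1=J^{11/12}$ and $\Delta_2=J^{2/3}$. Call a pair $(i,j)$ *resonant* if $e_i\in I$ and $|e_i-e_j|\le\Delta_1$.

If $|e_{i(\lambda)}-e_{j(\lambda)}|>\Delta_1$, one of these two levels is at distance at least $\Delta_1/2$ from $\lambda$. By (11) and (12), the sum of $|R_\lambda|$ over such $\lambda\in I$ has mean at most $C|I|J^2/\Delta_1+C\,\mathbb E\mathcal L$. For the other $\lambda$, replacing the condition $\lambda\in I$ by $e_{i(\lambda)}\in I$ costs $O(\mathcal L)$. Up to negligible errors, therefore,

$$
\sum_{\lambda\in I}R_\lambda=\sum_{(i,j)\text{ resonant}}S_{ij},\qquad S_{ij}=\sum_{\lambda:\ i(\lambda)=i,\ j(\lambda)=j}R_\lambda. \tag{13}
$$

By (12), $|S_{ij}|\le C$.

For a resonant pair, let $E_0$ be the point of $\Delta_1\mathbb Z$ nearest to $e_i$. Call the pair *isolated* if $[E_0-4\Delta_2,E_0+4\Delta_2]$ contains at most two levels and at most two eigenvalues $\lambda$.

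Each of these intervals lies in one of $O(|I|/\Delta_2)$ fixed intervals of length $10\Delta_2$. A fixed interval with $n_0$ levels and $n_1$ eigenvalues accounts for at most $n_0^2\,1_{n_0\ge3}+1_{n_1\ge3}$ non-isolated pairs. By (7) this has mean $O(\Delta_2^3)$. The mean number of non-isolated resonant pairs is thus $O(|I|\Delta_2^2)$, which is negligible.

*Step 4: an isolated pair.* Measure energies from $E_0$. Let $P_{ij}$ project on the span of $\phi_i$ and $\phi_j$, and let $M$ be the $2\times2$ compression of $H_{k+1}$ to that span. With $\omega=e_i-e_j$, the two eigenvectors of $M$ have weights $t$ and $1-t$ on $\phi_i$, where

$$
t=\frac12\Big(1+\frac\omega{\sqrt{\omega^2+4|V_{ij}|^2}}\Big). \tag{14}
$$

The Schur complement formula reads

$$
P_{ij}(H_{k+1}-z)^{-1}P_{ij}=(M-z-\Sigma(z))^{-1},
$$

where $\Sigma$ is the Stieltjes transform of a positive $2\times2$ matrix measure. Let $z_0$ be the point with real part $0$ and imaginary part $1$, and put $\beta=\|\Sigma(z_0)\|$.

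For $|z|\le1$ and real $x$ we have $|x-z_0|/|x-z|\le C/|\operatorname{Im}z|$. The integral representation of $\Sigma(z)-\Sigma(z_0)$ then gives $\|\Sigma(z)\|\le C\beta/|\operatorname{Im}z|$. By the resolvent identity,

$$
\big\|P_{ij}(H_{k+1}-z)^{-1}P_{ij}-(M-z)^{-1}\big\|\le C\beta\,|\operatorname{Im}z|^{-3}.
$$

For smooth compactly supported $f$, the Helffer–Sjöstrand formula [17] expresses $f$ of a Hermitian matrix as the integral of its resolvent against a compactly supported density of size $O(|\operatorname{Im}z|^3)$. Applied at scale $\Delta_2$, it yields

$$
\big\|P_{ij}f(H_{k+1}/\Delta_2)P_{ij}-f(M/\Delta_2)\big\|\le C_f\,\beta/\Delta_2^2. \tag{15}
$$

Suppose that $|V_{ij}|\le\Delta_1$, so that $\|M\|\le\Delta_2/2$. Suppose also that

$$
\theta_{ij}=\frac{\beta}{\Delta_2|V_{ij}|}
$$

is below a small absolute constant. Note that $\beta/\Delta_2^2\le\theta_{ij}$. Choose a smooth $\chi$ with $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Apply (15) to $\chi(x)$ and to $x\chi(x)$. With $u_\lambda=\chi(\lambda/\Delta_2)^{1/2}P_{ij}\psi_\lambda$, we get

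$$
\sum_\lambda u_\lambda u_\lambda^*=1+O(\beta/\Delta_2^2),\qquad \sum_\lambda\lambda\,u_\lambda u_\lambda^*=M+O(\beta/\Delta_2).
$$

By isolation, at most two of the $u_\lambda$ are nonzero. The first relation shows that exactly two are, say for $\lambda_\pm$, and that they are orthonormal up to $O(\beta/\Delta_2^2)$. In particular $\chi(\lambda_\pm/\Delta_2)=1-O(\theta_{ij})$. The second relation then gives $\|(M-\lambda_\pm)u_{\lambda_\pm}\|\le C\beta/\Delta_2$.

The eigenvalues of $M$ are at least $2|V_{ij}|$ apart. Hence the vectors $P_{ij}\psi_{\lambda_\pm}$ lie within $O(\theta_{ij})$ of the two unit eigenvectors of $M$, up to phases. All other $\lambda$ together carry weight $O(\theta_{ij})$ on $\phi_i$. Isolation also ensures that $i(\lambda_\pm)=i$ and $j(\lambda_\pm)=j$. Using $|S_{ij}|\le C$ when one of our two suppositions fails, we conclude that every isolated resonant pair satisfies

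$$
\big|S_{ij}-R_{ij}(t)-R_{ij}(1-t)\big|\le C\theta_{ij}^{1/2}+C\,1_{|V_{ij}|>\Delta_1}. \tag{16}
$$

*Step 5: the sum of the errors (16).* Fix a grid point $E_0$, and let $G$ be the resolvent of $H_{k+1}$ at the corresponding point $z_0$. Let $P$ and $P'$ project on the two halves, and put

$$
T=|\operatorname{Tr}PG|+|\operatorname{Tr}P'G|.
$$

Lemma 4 gives $\mathbb P(T>x)\le C/x$, so $\mathbb E\,T^{1/2}\le C$. Deleting two basis vectors changes $G$ by a matrix of rank at most two and norm at most two. It therefore changes $T$ by at most $8$.

Let $G^{(ij)}$ and $T^{(ij)}$ be obtained by deleting $\phi_i$ and $\phi_j$. Given $H$ and $H'$, three objects are independent: the resolvent $G^{(ij)}$, the coupling $V_{ij}$, and the couplings of the pair to the other levels. Moreover $\|G^{(ij)}\|_2^2=\operatorname{Im}\operatorname{Tr}G^{(ij)}\le T^{(ij)}$. The Gaussian second moments of the entries of $\Sigma(z_0)$ therefore bound the mean of $\beta$, given $H$, $H'$ and $G^{(ij)}$, by $CJ^2(1+T^{(ij)})$. We also have $\mathbb E|V_{ij}|^{-1/2}\le CJ^{-1/2}$ and $\mathbb P(|V_{ij}|>\Delta_1)=\exp(-J^{-1/6})$.

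Both levels of a pair assigned to $E_0$ lie in the interval $U$ of radius $2\Delta_1$ about $E_0$. Let $n(U)$ and $n'(U)$ count the levels of $H$ and $H'$ there. The sum of the right side of (16) over these pairs has mean at most

$$
C(J/\Delta_2)^{1/2}\ \mathbb E\big[n(U)\,n'(U)\,(1+T)^{1/2}\big].
$$

We bound this expectation by the device of Combes, Germinet and Klein [15]. Write $n(U)n'(U)=\sum_{x,y}\mu_x(U)\mu'_y(U)$, using the site spectral measures of $H$ and $H'$. In each term replace $T$ by its value with the sites $x$ and $y$ deleted, and average over those two diagonal entries by (7). The expectation is then seen to be $O(\Delta_1^2)$.

There are $O(|I|/\Delta_1)$ grid points. The total error has mean $O(|I|\Delta_1J^{1/6})=O(|I|J^{13/12})$, so it is negligible.

*Step 6: the main term.* It remains to average $R_{ij}(t)+R_{ij}(1-t)$ over all resonant pairs. Since $H$ and $H'$ are independent, the pairs have intensity

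$$
Q_k^{e_i/N}(d\phi)\,Q_k^{e_j/N}(d\phi')\,de_i\,de_j.
$$

By (8), both superscripts may be replaced by $E$ at a cost $O(|I|N^{-1/4})$. Since $t(1-t)\le|V_{ij}|^2/\omega^2$, the restriction $|\omega|\le\Delta_1$ may then be dropped at a cost $O(|I|J^2/\Delta_1)$.

By (14), $d\omega=\frac12|V_{ij}|\,\nu(dt)$, and $\mathbb E|V_{ij}|=\sqrt\pi J/2$. The main term is thus

$$
|I|\,\frac{\sqrt\pi}2J\iint Q_k^E(d\phi)\,Q_k^E(d\phi')\int_0^1R\,d\nu.
$$

Finally, again by (8) and up to $O(|I|N^{-1/4})$, the mean of $\sum_{\lambda\in I}F(\psi_\lambda)$ is $2|I|Q^E_{k+1}(F)$. To the same accuracy, the mean of $\sum_{e_a\in I}F(\phi_a)$ is $2|I|$ times the first line on the right of (10). Dividing by $2|I|$ proves the proposition. ∎

We now solve the evolution equation (10). The link with binary trees is the identity, valid for $a+b=n$ and $a,b\ge1$,

$$
\int_0^1t^a(1-t)^b\,\nu(dt)=\frac{\Gamma(a-\frac12)\Gamma(b-\frac12)}{\Gamma(n-1)}=2\sqrt\pi\,\kappa_n\frac{c_ac_b}{c_n}. \tag{17}
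$$

It follows from $c_n=2^{n-1}\Gamma(n-\frac12)/\sqrt\pi$. A two-level resonance with uniformly distributed detuning thus produces Aldous's beta-splitting rule at the parameter $-3/2$, which is the rule that generates uniform trees [10]. Summing (17) over the proper subsets of $\{1,\dots,n\}$ that contain $1$ gives

$$
\int_0^1(t-t^n)\,\nu(dt)=2\sqrt\pi\,\kappa_n.
$$

*Proof of Theorem 2.* Put $\eta_k=J_k^{13/12}+2^{-k/5}$. Equation (10) with $F=\|\psi\|^2/2$ gives $|\rho_k(E)-\rho|\le C\mathcal E$ for $k_0\le k\le K$. We may assume that $g_k\kappa_n\le1$ for $k_0\le k<K$, since otherwise $\mathcal E$ is bounded below and there is nothing to prove.

Let $\Lambda_k^{(n)}$ be the distribution, of total mass $\rho_k(E)$, of the history $(\pi_l)_{k_0\le l\le k}$ for $n$ draws under $Q^E_k$. For a function $f$ of the history with $|f|\le1$, put

$$
F(\psi)=\sum_{x_1,\dots,x_n}f\,\prod_{r=1}^n|\psi(x_r)|^2.
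$$

This is a quadratic form of norm at most $1$ in $\psi^{\otimes n}$, so $F/(4n^2)$ is admissible. Decompose $F$ according to which draws lie in the first half. Then (10) and (17) give, in total variation,

$$
\Lambda^{(n)}_{k+1}=\big(1-\pi\rho_k(E)J_k\kappa_n\big)\Lambda_k^{(n)}+\pi J_k\kappa_n\sum_{\{A,B\}}\frac{c_{|A|}c_{|B|}}{c_n}\,\Lambda_k^A\otimes\Lambda_k^B+O(\eta_k). \tag{18}
$$

The sum is over partitions of $\{1,\dots,n\}$ into two nonempty sets, and $\Lambda_k^A$ is $\Lambda_k^{(|A|)}$ with labels in $A$. Histories on the right are extended by the one-class partition at generation $k+1$.

Let $\bar\Lambda_k^{(n)}$ be $\rho$ times the law of $(\Pi(s_l-s_k))_{k_0\le l\le k}$. Condition on the evolution of $\Pi$ during its first time interval, of length $g_k$. This shows that $\bar\Lambda$ satisfies (18) with $\rho$ in place of $\rho_k(E)$ and an error $O(g_k^2)$. Hence $D_k^{(n)}=\|\Lambda_k^{(n)}-\bar\Lambda_k^{(n)}\|$ obeys

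$$
D^{(n)}_{k+1}\le(1-g_k\kappa_n)D_k^{(n)}+Cg_k\max_{m<n}D_k^{(m)}+C\eta_k.
$$

Here we used the lower bound on $\rho$. Both $D_k^{(1)}$ and $D_{k_0}^{(n)}$ are $O(\mathcal E)$. Since

$$
\sum_{l\le k}g_l\kappa_n\prod_{l<l'\le k}(1-g_{l'}\kappa_n)\le1,
$$

induction on $n$ gives $D_k^{(n)}\le C\mathcal E$ for all $k_0\le k\le K$. Taking $k=K$ and dividing by $\rho$ completes the proof. ∎

The tree of successive splits of $\Pi$ is uniform, because the product of the factors $c_ac_b/c_m$ over its branch points telescopes to $1/c_n$. This tree can be read from $(\Pi(s_k))_{k\ge k_0}$ unless one of two events occurs.

- Some split takes place after time $s_{k_0}$. There are $n-1$ splits, and each waiting time has rate at least $\kappa_2=\sqrt\pi/2$. This event therefore has probability $O(e^{-s_{k_0}/2})$.
- A class is born and splits within the same interval $(s_{k+1},s_k]$, for some $k\ge k_0$. This event has probability $O(\max_{k\ge k_0}g_k)$.

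For every labelled binary tree $\mathsf t$, Theorem 2 now gives

$$
\Big|\mathbb P(x_1,\dots,x_n\text{ span }\mathsf t)-\frac1{c_n}\Big|\le C\Big(\mathcal E+\max_{k\ge k_0}J_k+e^{-s_{k_0}/2}\Big). \tag{19}
$$

With $n=2$ it also gives

$$
\mathbb P(\xi\le2^k)=e^{-\kappa_2s_k}+O(\mathcal E),\qquad k_0\le k\le K. \tag{20}
$$

*Proof of Theorem 1 (i) and (ii).* Here

$$
s_k=\pi\rho J\,\frac{e^{-\varepsilon k}-e^{-\varepsilon K}}{1-e^{-\varepsilon}},\qquad e^{-\varepsilon K}\le\varepsilon^2.
$$

Let $k_0$ be the largest integer with $s_{k_0}\ge\ln^2\varepsilon$. For small $\varepsilon$ we have $J_{k_0}=O(\varepsilon\ln^2\varepsilon)$, $s_{k_0}=O(\ln^2\varepsilon)$ and $k_0\ge1/\varepsilon$. Thus $\mathcal E=O(\varepsilon^{1/13})$.

Part (i) follows from (19). For $k_0\le k\le K$, part (ii) follows from (20). It extends to the other $k$ by monotonicity, since the exponential in (3) is $O(\varepsilon)$ at $k_0$ and $1-O(\varepsilon)$ at $K$. ∎

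*Proof of Corollary 3.* In (a), and in the divergent case of (b), fix $\bar s$ and take the largest $k_0$ with $s_{k_0}\ge\bar s$. Then $k_0\to\infty$, $\max_{k\ge k_0}J_k\to0$ and $\mathcal E\to0$. Apply (19) and let $\bar s\to\infty$. The mean of $\sum_x|\psi(x)|^4$ equals $\mathbb P(\xi=1)$, which tends to zero by (20).

If $\sum J_k<\infty$, then (20) provides a $k_0$ such that $\mathbb P(\xi\le2^{k_0})\ge1/2$ for all $K$. The Cauchy–Schwarz inequality within each block of size $2^{k_0}$ gives $\mathbb P(\xi=1)\ge2^{-k_0-1}$. ∎

*Proof of Theorem 1 (iii).* Keep the $k_0$ used for (i) and (ii). For $s_{k+1}<s\le s_k$, let $m_r(s)=\|\psi_b\|^2$, where $b$ is the block of size $2^k$ containing $x_r$. Write $r\sim_sr'$ if $x_{r'}\in b$. The distances in question are fixed linear combinations of

$$
Z_{rr'}=\int_0^{s_0}\sqrt{m_r(s)}\;1_{r\sim_sr'}\,ds,\qquad 1\le r,r'\le n. \tag{21}
$$

Indeed, $Z_{rr}$ is the distance from the root to $x_r$, and $Z_{rr'}$ is the distance from the root to the branch point of $x_r$ and $x_{r'}$.

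We first identify the limit, using the following result of Bertoin [11, Theorem 2 and Section 4]. Take independent uniform points $U_r\in[0,1]$, and group $r$ with $r'$ at height $h$ if $\mathbf e>h$ between $U_r$ and $U_{r'}$. This partition process is a time change of the homogeneous fragmentation with no erosion and binary dislocation measure $\sqrt{2/\pi}\,\nu(dt)$, $t\ge1/2$. Along the class of $r$, the time change is $dh=\sqrt{m_r(s)}\,ds$, where $m_r(s)$ is the asymptotic frequency of that class.

By (17), $\Pi$ is the restriction to $\{1,\dots,n\}$ of the homogeneous fragmentation with dislocation measure $\nu/(2\sqrt\pi)$. This measure is smaller than Bertoin's by the factor $2\sqrt2$. The integrals (21) formed from this fragmentation over $[0,\infty)$ therefore give the distances $d_{\mathbf e}$.

We next prove convergence of the integrals truncated at a fixed time $\bar s$. Replace $m_r(s)$ by the fraction of the first $n'$ draws that lie in the class of $r$. Both for $\psi$ and for the fragmentation, this changes the truncated integrals by $O(\bar s\,n'^{-1/4})$ in mean. For fixed $n'$, Theorem 2 allows us to replace $\pi_k$ by $\Pi(s_k)$. We then have Riemann sums of bounded step functions with at most $n'$ jumps, and the mesh $\max_{k\ge k_0}g_k$ tends to zero. The truncated integrals thus converge jointly in law.

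It remains to bound the contribution of $s>\bar s$, which includes the strongly coupled generations. Fix $l\ge k_0$. For $\theta>0$ put

$$
F_\theta(\psi)=\sum_{|b|=2^l}\frac{\|\psi_b\|^4}{\|\psi_b\|^2+\theta},\qquad u_k(\theta)=Q_k^E(F_\theta),\quad k\ge l.
$$

The Hessian of $F_\theta$ has norm at most $6$, uniformly in $\theta$. Also $F_\theta(\sqrt t\,\phi)=tF_{\theta/t}(\phi)$. With $a_k=\sqrt\pi\rho_k(E)J_k$, equation (10) gives

$$
u_{k+1}(\theta)=u_k(\theta)+\frac{a_k}2\int_0^1t\,[u_k(\theta/t)-u_k(\theta)]\,\nu(dt)+O(\eta_k).
$$

The function $u_k$ is decreasing, and $\int_0^{1/2}t\,\nu(dt)=2$. Therefore

$$
u_{k+1}(\theta)\le(1-a_k)u_k(\theta)+a_ku_k(2\theta)+C\eta_k.
$$

For small $\varepsilon$ we have $g_k/2\le a_k\le1$. Starting from $u_l(\theta)\le1/\theta$, induction gives $u_K(\theta)\le\theta^{-1}e^{-s_l/4}+C\mathcal E$. Since $\mathbb P(m_r(s_l)>\theta)\le2u_K(\theta)/\rho$, the choice $\theta=e^{-s_l/8}$ yields

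$$
\mathbb P\big(m_r(s_l)>e^{-s_l/8}\big)\le Ce^{-s_l/8}+C\mathcal E. \tag{22}
$$

It follows that

$$
\mathbb E\int_{\bar s}^{s_{k_0}}\sqrt{m_r(s)}\,ds\le Ce^{-\bar s/16}+Cs_{k_0}\mathcal E,
$$

and $s_{k_0}\mathcal E\to0$.

Finally, $m_r$ is nonincreasing and $s_0=O(1/\varepsilon)$. By (22) at $l=k_0$, with probability tending to one, the integral over $[s_{k_0},s_0]$ is at most $C\varepsilon^{-1}\exp(-\frac1{16}\ln^2\varepsilon)$. This tends to zero. Letting $\varepsilon\to0$ and then $\bar s\to\infty$ proves (iii). ∎

The uniform law has consequences that contain no parameters. Four draws form two separate pairs with limiting probability $3/15=1/5$, whereas a flat intensity on a large system gives $3/7$.

For a second example, let $b_1\ni x_1$ and $b_2\ni x_2$ be the halves of the smallest block containing two draws. The weights of $\psi$ on $b_1$, on $b_2$ and on the rest of the system converge to the Dirichlet$(\frac12,\frac12,\frac12)$ law, which is familiar for the Brownian tree [18]. To see this, note that their mixed moments are probabilities of events determined by the tree of further draws. A uniform tree grows by attaching each new leaf to a uniformly chosen edge, counting one edge above the root. The numbers of edges in the three parts then form a Pólya urn that starts from $(1,1,1)$ and adds two balls at a time. In particular, the amplitude $\|\psi_{b_1}\|$ becomes uniform on $[0,1]$.

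Theorem 2 also gives a meaning to the Gamma functions found in [3]. At $p=2$ and $E=0$, the rate per generation at which $n$ draws separate is

$$
g_k\kappa_n\sim J\sqrt{\frac\pi2}\,\frac{\Gamma(n-1/2)}{\Gamma(n-1)},\qquad J\to0.
$$

This equals $(n-1)d_n\ln2$, where $d_n$ is the fractal dimension obtained there. The dependence on $n$ is that of the splitting rate of the Brownian tree. Our errors are additive, so this observation does not prove the scaling of the moments at fixed $J$ as $K\to\infty$.

Finally, we mention what is left open. We have not proved Gromov–Hausdorff convergence of $\mathcal T_\psi$, which would require control of branches of very small weight. Our method also says nothing about the limiting tree at $p=2$ with fixed $J$, where three or more levels can resonate in a single generation. It would be interesting to know whether the law of the tree there determines the position on the critical line.
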